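# PHASE RETRIEVAL AT ARBITRARILY LOW SAMPLING RATES: PERTURBED GRIDS, AND MODULATION-INVARIANT SPACES WITHOUT TIME-LIMITED SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Almost every signal in a suitable modulation-invariant space is known to be recoverable from masked Fourier intensities sampled at four times the rate of innovation. This paper shows that, with more general bounded masks, *every* signal can be determined up to a global phase at an *arbitrarily low* rate in two situations. First, four explicit masks suffice for all of $L^2(\mathbb R)$ on any exponentially small nonzero perturbation of an arbitrarily coarse grid. Second, on regular grids and under the usual decay and frame conditions on the generator, arbitrarily low rates are possible if and only if the space contains no nonzero time-limited signal. A single mask then suffices for almost every grid spacing. For generators with a polynomial lower bound and Diophantine spacings, a single mask gives Hölder stable recovery on Sobolev-type balls.

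***Index Terms***— Phase retrieval, sampling rate, modulation-invariant spaces, structured modulations

## 1. INTRODUCTION

An optical detector records the intensity of a wave but not its phase. A common remedy is to place known masks $p_1,\dots,p_M$ between the object and the lens. If $x$ is the field behind the object, the detector then delivers samples of $|\widehat{p_mx}|^2$. One asks how many masks, and how many samples per frequency interval, determine $x$ up to a constant phase.

In $\mathbb C^N$ the answer is proportional to the dimension [2]. A generic family of $4N-4$ measurements determines all vectors [3], and $4N-O(\log N)$ measurements are necessary [4].

In infinite dimensions the dimension is replaced by a rate. Twice the Nyquist rate suffices for real bandlimited signals [5], and the corresponding density is sharp for real signals in Gaussian shift-invariant spaces [6]. For complex signals, four times the Nyquist rate suffices for almost every time-limited signal [7]. With suitable filters it suffices for every bandlimited signal [8, 9]. Random sampling of density three recovers nonseparable causal signals in certain shift-invariant spaces [10]. On all of $L^2(\mathbb R)$, three masks suffice if the intensities are known at every frequency [11]. Discrete uniqueness sets are also studied for the short-time Fourier transform [12], where the shifts of the window act as infinitely many masks.

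Our starting point is the theorem of Pohl, Yapar, Boche and Yang [1, Theorem 1 and Corollary 2]. It gives recovery in a modulation-invariant space from four masks at four times the rate of innovation $\rho$. The generator must satisfy decay and frame conditions, and its periodization must be bounded away from zero. The method also needs nonzero samples where neighboring blocks overlap, so it covers almost every signal, as the abstract of [1] says.

We remove the exceptional signals and the periodization condition, and we replace $4\rho$ by an arbitrarily small rate.

- If the grid may be perturbed slightly, this works for every generator, and even on all of $L^2(\mathbb R)$ (Theorem 1).
- On regular grids it works exactly for the spaces without time-limited signals, and one mask is enough (Theorems 2 and 3, Corollary 4). In the remaining spaces the critical rate is positive and at most $4\rho$.
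- Under quantitative assumptions on the generator and the spacing, one mask gives polynomial noise bounds (Theorem 5).

Our masks are bounded, but unlike those of [1] they are not finite exponential sums.

Theorem 1 is a phaseless counterpart of the completeness phenomena found by Landau [13] and Olevskii [14] for perturbed integers. The use of exponentially small perturbations together with flat zeros comes from the linear theory of Ulanovskii and Olevskii [15, 16]. The last step of our proof uses a lemma of McDonald [17] in the form given in [11]. The new point is to produce the flat zero in the *autocorrelation*, which is all that an intensity detector sees.

## 2. SIGNAL MODEL AND NOTATIONS

**Notations** We write $\widehat x(\omega)=\int x(t)e^{-i\omega t}dt$. The Lebesgue measure of $E$ is $|E|$, and $\chi_E$ is its indicator function. A signal is *time-limited* if it vanishes a.e. outside a bounded interval. For a spacing $\beta>0$ we always put $b=2\pi/\beta$. For $y\in L^1(\mathbb R)$ let $\Pi_b[y](s)=\sum_{j\in\mathbb Z}y(s+jb)$. Then

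$$\widehat y(n\beta)=\int_0^b\Pi_b[y](s)\,e^{-in\beta s}ds.\tag{1}$$

**The Signal Space and its Characterization** Let $\tau>0$, $T=2\pi/\tau$, and let $g\in L^2(\mathbb R)$ be nonzero. The space

$$\mathcal G_\tau=\overline{\operatorname{span}}\{g(t)e^{in\tau t}:n\in\mathbb Z\}$$

has rate of innovation $\rho=1/\tau=T/2\pi$. With $K(t)=\{k\in\mathbb Z:g(t+kT)\ne0\}$, define

$$P=\{t\in[0,T):K(t)\neq\emptyset\},\qquad F=\{t\in P:K(t)\text{ is finite}\},$$

and put $\rho_P=|P|/2\pi$ and $\rho_F=|F|/2\pi$. Except in Theorem 1, we keep the two standing assumptions of [1].

**Condition G** (decay): $|g(t)|\le C(1+|t|)^{-1-\epsilon}$ for all $t$, with some $C,\epsilon>0$.

**Condition F** (frame): $\sum_k|g(t+kT)|^2\ge c>0$ for a.e. $t\in P$.

Under these conditions $\mathcal G_\tau$ consists of the functions

$$x=gA,\qquad A(t)=\sum_{n\in\mathbb Z}a_ne^{in\tau t},\qquad a\in\ell^2,\qquad A=0\text{ on }[0,T)\setminus P.$$

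The canonical coefficients $a_n=a_n(x)$ are unique, and $\|a\|_{\ell^2}$ is equivalent to $\|x\|_2$. Since $\sum_k|g(t+kT)|$ is bounded, we also have $\|x\|_1\le C\|x\|_2$ on $\mathcal G_\tau$.

The set $F$ describes the time-limited signals. As $L\to\infty$, the sets

$$F_L=\{t\in P:\ g(t+kT)=0\text{ whenever }|t+kT|>L\}$$

increase to $F$, and $g\chi_{F_L+T\mathbb Z}$ is a time-limited element of $\mathcal G_\tau$. Conversely, if $gA$ is time-limited, then $A=0$ a.e. on $P\setminus F$. Hence *$\mathcal G_\tau$ contains a nonzero time-limited signal if and only if $\rho_F>0$.*

**Example 1:** If $g\ne0$ a.e. on a half-line, then $\rho_F=0$ and $\rho_P=\rho$. For instance, $e^{-t^2}$, $te^{-t^2}$ and $1/(1+t^2)$ are of this type and satisfy Conditions G and F for every $\tau$. If $g$ has compact support, like the B-spline used in [1], then $\rho_F=\rho_P>0$.

## 3. STRUCTURED MODULATIONS

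A measurement system has finitely many masks $p_m\in L^\infty(\mathbb R)$ and records

$$c_n^{(m)}(x)=|\widehat{p_mx}(\omega_{m,n})|^2,\qquad m=1,\dots,M,\quad n\in\mathbb Z.$$

It is *regular* if $\omega_{m,n}=n\beta_m$. Its rate is $R=\sum_m1/\beta_m$, and this is also the rate if $\omega_{m,n}-n\beta_m\to0$ as $|n|\to\infty$. The system *does phase retrieval* on a space if any two signals of that space with the same data satisfy $\tilde x=e^{i\theta}x$ for some $\theta\in\mathbb R$. The *critical rate* $R^*$ of $\mathcal G_\tau$ is the infimum of the rates of all regular systems that do phase retrieval on $\mathcal G_\tau$.

We use two kinds of masks. Fix $\beta>0$.

**Flat Masks** Write $t=b(k+u)$ with $k\in\mathbb Z$ and $u=u(t)\in[0,1)$. Put

$$w(t)=\exp\Big(-\frac{t^2}{b^2}-\frac1{u(1-u)}\Big),\qquad h(t)=2k+u,$$

where $w(t)=0$ if $u=0$. Define the four Schwartz functions

$$p_{j,l}(t)=w(t)\,h(t)^j\,e^{-i\pi l u(t)},\qquad j,l\in\{0,1\}.\tag{2}$$

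They do not depend on $g$ or $\tau$.

**Slit Masks** Let $j\ge1$ have $r_j$ binary digits. Let $d_j$ be the *decimal* fraction whose digits are these binary digits followed by a final 3. Thus $d_1=0.13$, $d_2=0.103$, $d_3=0.113$, and so on. Put $\ell_j=10^{-r_j-3}$. Then

$$0.1<d_j\le0.13,\qquad 10^{-4}j^{-4}\le\ell_j\le10^{-4}.$$

Our second kind of mask is supported on the periodic slits

$$S_j^\pm=b\,\big(\pm d_j+[-\ell_j,\ell_j]+\mathbb Z\big).$$

With $\operatorname{sinc}z=\sin z/z$, define the weights

$$\gamma_{j,n}=e^{4\pi i nd_j}\big[8\ell_j\operatorname{sinc}^2(4\pi n\ell_j)-2\ell_j\operatorname{sinc}^2(2\pi n\ell_j)\big].$$

Lemma 7 in Appendix B shows that the slits are pairwise disjoint and that $\sum_n|\gamma_{j,n}|\le3$. It also shows that every $y\in L^1(\mathbb R)$ vanishing outside the slits satisfies

$$\sum_{n\in\mathbb Z}\gamma_{j,n}|\widehat y(n\beta)|^2=\int_{S_j^+}y\,dt\ \ \overline{\int_{S_j^-}y\,dt}.\tag{3}$$

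So one sampled diffraction pattern contains infinitely many separate interference experiments, however large $\beta$ is.

## 4. SIGNAL RECONSTRUCTION

We first treat perturbed grids, then regular grids, and finally the limits of regular sampling.

### Perturbed Grids

**Theorem 1:** *Let $\beta>0$ be arbitrary. Let $\omega_n=n\beta+\delta_n$ with real $\delta_n$ such that*

$$0<|\delta_n|\le Cq^{|n|},\qquad n\in\mathbb Z,$$

*for some $C>0$ and $0<q<1$. Then the four masks (2), sampled at the points $\omega_n$, do phase retrieval on $L^2(\mathbb R)$. In particular they do so on every $\mathcal G_\tau$, at the rate $4/\beta$.*

*Proof:* After rescaling $t$ we may assume $b=1$ and $\beta=2\pi$. Let $x,\tilde x\in L^2(\mathbb R)$ have the same data.

*1. The data as samples of a function of two variables.* Fix $j\in\{0,1\}$. Put $y=wh^jx$ and

$$Y_j(\xi,\alpha)=\int_{\mathbb R}y(t)\,e^{-i\xi u(t)-i\alpha t}dt,\qquad \xi,\alpha\in\mathbb R.$$

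Define $\tilde y$ and $\tilde Y_j$ from $\tilde x$ in the same way. By the Cauchy–Schwarz inequality, $y$ and $\tilde y$ are integrable against $e^{a|t|}$ for every $a>0$. If $u(t)\ge1-\eta$, then $w(t)\le e^{-t^2}e^{-1/\eta}$. Hence, for every $r\ge0$ and $0<\eta<1$,

$$\int_{\{u(t)\ge1-\eta\}}(1+|t|)^r\big(|y|+|\tilde y|\big)\,dt\le C_r\,e^{-1/\eta}.\tag{4}$$

Let $\mathcal K(t,s)=y(t)\overline{y(s)}-\tilde y(t)\overline{\tilde y(s)}$ and

$$D(\xi,\alpha)=|Y_j(\xi,\alpha)|^2-|\tilde Y_j(\xi,\alpha)|^2=\iint\mathcal K(t,s)\,e^{-i\xi(u(t)-u(s))}e^{-i\alpha(t-s)}\,dt\,ds.$$

Since $e^{-2\pi int}=e^{-2\pi inu(t)}$, we have $\widehat{p_{j,l}x}(\omega_n)=Y_j(\pi(2n+l),\delta_n)$. Equality of the data therefore means

$$D(\pi m,\delta_{\lfloor m/2\rfloor})=0\qquad\text{for all }m\in\mathbb Z.\tag{5}$$

*2. Extrapolation.* For integers $r\ge0$, let $f_r\in L^1(-1,1)$ be the density of the image of the measure $(t-s)^r\mathcal K(t,s)\,dt\,ds$ under the map $(t,s)\mapsto u(t)-u(s)$. Then

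$$\partial_\alpha^rD(\xi,0)=(-i)^r\widehat{f_r}(\xi).$$

The inequality $u(t)-u(s)\ge1-\eta$ forces $u(t)\ge1-\eta$. Using (4) and $|t-s|\le(1+|t|)(1+|s|)$, we obtain

$$\int_{1-\eta}^1|f_r(v)|\,dv\le C_r'\,e^{-1/\eta}.\tag{6}$$

We show by induction that $f_r=0$ for all $r$. Suppose that $f_0,\dots,f_{r-1}$ vanish, which is no assumption when $r=0$. Taylor's formula for $e^{-i\alpha(t-s)}$ gives

$$\Big|D(\xi,\alpha)-\frac{(-i\alpha)^r}{r!}\widehat{f_r}(\xi)\Big|\le\frac{|\alpha|^{r+1}}{(r+1)!}\iint|t-s|^{r+1}|\mathcal K(t,s)|\,dt\,ds.$$

Insert (5) and divide by $|\delta_{\lfloor m/2\rfloor}|^r\ne0$. This yields $\widehat{f_r}(\pi m)=O(q^{|m|/2})$.

Up to a factor 2, these numbers are the Fourier coefficients of $f_r$ on $(-1,1)$. Hence $f_r$ agrees a.e. with a real-analytic 2-periodic function. If this function were not identically zero, it would vanish at $v=1$ to some finite order $d\ge0$. The integral in (6) would then be at least $c\eta^{d+1}$ for small $\eta$, contradicting (6). So $f_r=0$.

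For each $\xi$, the function $D(\xi,\cdot)$ is entire and all its derivatives vanish at 0. Therefore

$$|Y_j|=|\tilde Y_j|\quad\text{on }\mathbb R^2,\qquad j=0,1.\tag{7}$$

*3. Recovery of the phase.* Define $z(2k+u)=(wx)(k+u)$ for $k\in\mathbb Z$ and $0\le u<1$, and put $z=0$ outside $H=\bigcup_k[2k,2k+1)$. Define $\tilde z$ from $\tilde x$ in the same way. Since $h(t)=2t-u(t)$,

$$\widehat z(\omega)=\int wx\,e^{-i\omega h}dt=Y_0(-\omega,2\omega),\qquad i\,\widehat z\,'(\omega)=Y_1(-\omega,2\omega).$$

By (7), the Fourier transforms of $z$ and $\tilde z$ have equal moduli, and so do their derivatives. Also $|H\cap(-H)|=0$. Lemma 6 in Appendix A gives $\tilde z=e^{i\theta}z$. As $w>0$ a.e., we conclude that $\tilde x=e^{i\theta}x$. ∎

### Regular Grids and a Single Mask

The masks of [1] are finite sums $\sum_k\alpha_ke^{i\lambda_kt}$. We now allow absolutely convergent sums of the same form.

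**Theorem 2:** *Let $g$ satisfy Conditions G and F, and suppose that $\mathcal G_\tau$ contains no nonzero time-limited signal. Then for almost every $\beta>0$ there is one mask*

$$p(t)=\sum_{k=1}^\infty\alpha_ke^{i\lambda_kt},\qquad\lambda_k\in\mathbb R,\qquad\sum_k|\alpha_k|\le1,\tag{8}$$

*such that the samples $c_n=|\widehat{px}(n\beta)|^2$ determine every $x\in\mathcal G_\tau$ up to a global phase. If $g\ne0$ a.e. on a half-line, this holds for every $\beta$ such that $\beta/\tau$ is irrational.*

*Proof:* Put $\vartheta=\beta/\tau=T/b$.

*1. Every slit sees the whole signal.* We claim that, for the spacings in the theorem, the set $\{k\vartheta:k\in K(t)\}$ is dense modulo 1 for a.e. $t\in P$.

In the half-line case, for a.e. $t$ the set $K(t)$ contains all large positive or all large negative integers. The claim then holds for every irrational $\vartheta$.

In general, $K(t)$ is infinite for a.e. $t\in P$, because $|F|=0$. Weyl's theorem [18, Ch. 1, Theorem 4.1] states that for any sequence of distinct integers $k_i$, the sequence $k_i\vartheta$ is uniformly distributed modulo 1 for a.e. $\vartheta$. The set of pairs $(t,\vartheta)$ for which density holds is measurable, since density can be tested on countably many arcs. Fubini's theorem gives the claim for a.e. $\vartheta$.

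Fix such a spacing. Suppose $x=gA$ vanishes a.e. on $I+b\mathbb Z$, where $I$ is a nonempty open interval. For a.e. $t\in P$, the claim provides $k\in K(t)$ with $t+kT\in I+b\mathbb Z$. Hence $A(t)=0$ for a.e. $t\in P$, and $x=0$.

*2. Every slit can measure any coefficient.* Let $\varphi_j^\pm$ be the $b$-periodic triangle function of height 1 with support $S_j^\pm$. Its Fourier coefficients have absolute sum 1. The functionals

$$x\mapsto\int\varphi_j^\pm(t)\,e^{i\lambda t}x(t)\,dt,\qquad\lambda\in\mathbb R,$$

are continuous on $\mathcal G_\tau$. Fix $j$ and the sign. If all these functionals annihilate $x$, then $\varphi_j^\pm x=0$, so $x=0$ by Step 1. Since $\mathcal G_\tau$ is a Hilbert space, their span is norm dense in its dual.

Choose a sequence $(m_j,n_j)_{j\ge1}$ that takes every value in $\mathbb Z^2$ infinitely often. By density there are finite exponential sums $q_j^\pm$ such that, for all $x\in\mathcal G_\tau$,

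$$\Big|\int\varphi_j^+q_j^+x\,dt-a_{m_j}(x)\Big|\le\frac{\|x\|_2}j,\qquad\Big|\int\varphi_j^-q_j^-x\,dt-a_{n_j}(x)\Big|\le\frac{\|x\|_2}j.\tag{9}$$

*3. The mask.* Choose $\varepsilon_j>0$ so small that the coefficients of $\varepsilon_jq_j^+$ and $\varepsilon_jq_j^-$ together have absolute sum at most $2^{-j}$. Then

$$p=\sum_{j\ge1}\varepsilon_j\big(\varphi_j^+q_j^++\varphi_j^-q_j^-\big)$$

has the form (8) and vanishes outside the slits. Apply (3) to $y=px$ and use (9). For every $(m,m')\in\mathbb Z^2$ we obtain

$$a_m\overline{a_{m'}}=\lim_{\substack{j\to\infty\\(m_j,n_j)=(m,m')}}\ \varepsilon_j^{-2}\sum_{n\in\mathbb Z}\gamma_{j,n}c_n.\tag{10}$$

These products determine $a$, and hence $x$, up to a global phase. ∎

**Remark:** Formula (10) is linear in the intensities and compares each pair of coefficients directly. No phase is propagated from block to block, which is why there are no exceptional signals.

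### The Limits of Regular Sampling

**Theorem 3:** *Let $g$ satisfy Conditions G and F.*

1. *Every regular system that does phase retrieval on $\mathcal G_\tau$ has rate $R\ge2\rho_F$. If all ratios $\beta_m/\tau$ are rational, then $R\ge2\rho_P$.*
2. *There are four bounded masks that do phase retrieval on $\mathcal G_\tau$ on the grid $\tau\mathbb Z$. Hence $R^*\le4\rho$.*
3. *Let $U$ be a finite union of bounded intervals such that no nonzero time-limited signal of $\mathcal G_\tau$ vanishes a.e. on $U$. Then $R^*\le4|U|/2\pi$.*

*Proof:* For part 1 we use the complement argument of [2]. Suppose that the bound fails. The samples with even $n$ form the regular system $(p_m,2\beta_m)$, and those with odd $n$ form the regular system $(p_me^{-i\beta_mt},2\beta_m)$. Each has rate $R/2$. By Lemma 8 in Appendix C, there are nonzero $x_0,x_1\in\mathcal G_\tau$ such that all even samples of $x_0$ and all odd samples of $x_1$ vanish.

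Then $x_0+x_1$ and $x_0-x_1$ have the same data. If they differ only by a constant phase, then $x_1$ is a nonzero multiple of $x_0$. In that case $x_0$ has the same data as 0. Either way, phase retrieval fails.

Parts 2 and 3 follow from one reduction. Suppose that $r_0,\dots,r_{J-1}$ are bounded functions and that the linear map $x\mapsto(\Pi_b[r_kx])_{k<J}$ is injective on $\mathcal G_\tau$. We show that $4J$ masks with spacing $\beta$ do phase retrieval.

Put $z(kb+s)=\Pi_b[r_kx](s)$ for $0\le k<J$ and $0\le s<b$, and put $z=0$ outside $[0,Jb)$. For a bounded function $V$ on $[0,Jb)$, consider the mask

$$p(t)=\sum_{k<J}V\big(kb+bu(t)\big)\,r_k(t).$$

By (1), $\widehat{px}(n\beta)=\widehat{Vz}(n\beta)$. Take $V(s)=s^je^{-il\beta s/(2J)}$ with $j\in\{0,1\}$ and $0\le l<2J$. The data are then $|\widehat z|^2$ and $|\widehat z\,'|^2$ on the grid $\frac{\pi}{Jb}\mathbb Z$. Both functions are Fourier transforms of integrable functions supported in $[-Jb,Jb]$, so these samples determine them on $\mathbb R$. Lemma 6 with $H=[0,\infty)$ determines $z$, and hence $x$, up to a global phase.

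For part 2 take $\beta=\tau$, $J=1$ and $r_0=\bar g$. The function $\Pi_T[\bar gx]=A\sum_k|g(\cdot+kT)|^2$ determines $x$.

For part 3 let $\mathcal G^\infty$ be the space generated by $g\chi_{(P\setminus F)+T\mathbb Z}$. It is either trivial or satisfies the hypotheses of Theorem 2. So there are arbitrarily large $\beta$ and bounded masks $r_0$ for which $x\mapsto\Pi_b[r_0x]$ is injective on $\mathcal G^\infty$.

Let $r_1,\dots,r_{J-1}$ be the indicator functions of those intervals $[kb,(k+1)b)$ that meet $U$. Suppose all $\Pi_b[r_kx]$ vanish. Then $x=0$ a.e. on $U$. For each $L$, the signal $x\chi_{F_L+T\mathbb Z}\in\mathcal G_\tau$ is time-limited and vanishes on $U$, so it is zero. Thus $x\in\mathcal G^\infty$, and therefore $x=0$. The reduction gives the rate $4Jb/2\pi$, and $Jb\to|U|$ as $b\to0$. ∎

In particular, $2\rho_F\le R^*\le4\rho_F$ whenever $U$ can be chosen with measure arbitrarily close to $|F|$.

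**Corollary 4:** *Under Conditions G and F, the following are equivalent:*

- *$R^*=0$.*
- *$\mathcal G_\tau$ contains no nonzero time-limited signal.*
- *For almost every $\beta>0$, some single bounded mask does phase retrieval on $\mathcal G_\tau$ on the grid $\beta\mathbb Z$.*

*If $g\ne0$ a.e. on a half-line and $\beta>\tau/2$, such a mask exists if and only if $\beta/\tau$ is irrational.*

*Proof:* The first statement implies the second by Theorem 3(1). The second implies the third by Theorem 2, and the third clearly implies the first. For the last assertion, Theorem 2 covers irrational ratios. For rational ratios, Theorem 3(1) requires $1/\beta\ge2/\tau$. ∎

**Example 2:** Let $g(t)=e^{-t^2}$. One mask sampled with spacing $\beta=10^6\sqrt2\,\tau$ determines every signal of $\mathcal G_\tau$, at a rate below $10^{-6}\rho$. With spacing $\beta=10^6\tau$, at least $2\cdot10^6$ masks are needed.

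## 5. NOISY MEASUREMENTS AND DISCUSSION

The factors $\varepsilon_j^{-2}$ in (10) may grow very fast. For slowly decaying generators they can be made polynomial in $j$.

**Theorem 5:** *Let $g$ satisfy Conditions G and F. Suppose that, for some constants $c,\mu,\nu>0$,*

$$|g(t)|\ge c(1+t)^{-\mu}\quad(t\ge0),\qquad\operatorname{dist}(q\beta/\tau,\mathbb Z)\ge c\,q^{-\nu}\quad(q=1,2,\dots).$$

*Put $\kappa=16\mu\nu+1$. There are a measurable mask with $|p|\le1$ and a constant $C$ with the following property. For every $x\in\mathcal G_\tau$ and $N\ge1$, any data satisfying $\big|\tilde c_n-|\widehat{px}(n\beta)|^2\big|\le\eta$ for all $n$ yield an estimate $\tilde a$ of $a^N=(a_n)_{|n|\le N}$ with*

$$\min_\theta\|a^N-e^{i\theta}\tilde a\|\le C\min\Big\{(N^\kappa\eta)^{1/2},\ \frac{N^\kappa\eta}{\|a^N\|}\Big\}.\tag{11}$$

*If $\sum_n(1+|n|)^{2r}|a_n|^2\le1$ for some $r>0$, and $0<\eta\le1$, then $x$ is recovered up to a global phase with $L^2$-error $O(\eta^{r/(\kappa+2r)})$.*

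*Proof:* Put $\vartheta=\beta/\tau$ and $Q_j=\lceil(2/\ell_j)^\nu/c\rceil$. By Dirichlet's theorem there are coprime integers $q,q'$ with $1\le q\le Q_j$ and $|q\vartheta-q'|<1/Q_j$. The hypothesis on $\vartheta$ forces $q>2/\ell_j$. For $0\le k<q$, the point $k\vartheta$ lies within $1/q$ of $kq'/q$. Hence every point of $\mathbb R/\mathbb Z$ is within $3/(2q)<\ell_j$ of one of these points $k\vartheta$.

Consequently, for each $t\in[0,T)$ and each sign there is a least $k\in\{0,\dots,Q_j-1\}$ with $t+kT\in S_j^\pm$. The resulting points $t+kT$ form a measurable set $\Omega_j^\pm\subset S_j^\pm\cap[0,Q_jT)$, which contains exactly one point of each class modulo $T$.

Enumerate $\mathbb Z^2$ as $(m_j,n_j)_{j\ge1}$ so that, for each $N$, the square $[-N,N]^2$ receives the indices $j\le(2N+1)^2$. Put

$$p_j^+=\chi_{\Omega_j^+}\frac{e^{-im_j\tau t}}{T\,g(t)},\qquad p_j^-=\chi_{\Omega_j^-}\frac{e^{-in_j\tau t}}{T\,g(t)}.$$

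Then $\int p_j^+x=a_{m_j}$ and $\int p_j^-x=a_{n_j}$. Moreover $\|p_j^\pm\|_\infty\le C_1j^{4\mu\nu}$, because $\ell_j\ge10^{-4}j^{-4}$.

Let $\varepsilon_j=j^{-4\mu\nu}/C_1$ and $p=\sum_j\varepsilon_j(p_j^++p_j^-)$. The slits are disjoint, so $|p|\le1$. By (3),

$$a_{m_j}\overline{a_{n_j}}=\varepsilon_j^{-2}\sum_n\gamma_{j,n}|\widehat{px}(n\beta)|^2.$$

Using $\tilde c_n$ on the right changes this value by at most $3C_1^2j^{8\mu\nu}\eta$. We thus obtain a matrix $\tilde Q$ whose Frobenius distance from $a^N(a^N)^*$ is at most $C_2N^\kappa\eta$. Let $\tilde a$ minimize $\|\tilde Q-vv^*\|_{\rm F}$ over $v\in\mathbb C^{2N+1}$. Then

$$\|a^N(a^N)^*-\tilde a\tilde a^*\|_{\rm F}\le2C_2N^\kappa\eta.$$

For vectors $v,v'$, put $S=\|v\|^2+\|v'\|^2$ and $d^2=\min_\theta\|v-e^{i\theta}v'\|^2=S-2|\langle v,v'\rangle|$. Then

$$\|vv^*-v'v'^*\|_{\rm F}^2\ge\tfrac12S^2-2|\langle v,v'\rangle|^2\ge\tfrac12d^2S.$$

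Since $S\ge\max\{d^2,\|v\|^2\}$, this proves (11).

For the last assertion, the coefficients with $|n|>N$ have $\ell^2$-norm at most $N^{-r}$. Take $N=\lceil\eta^{-1/(\kappa+2r)}\rceil$ and reconstruct by $g(t)\sum_{|n|\le N}\tilde a_ne^{in\tau t}$. ∎

For example, Theorem 5 applies to $g(t)=1/(1+t^2)$ and $\beta=L\sqrt2\,\tau$ for every positive integer $L$.

There is no conflict with the finite-dimensional bounds. A signal with $2N+1$ coefficients still produces infinitely many samples, and our methods use samples far outside its essential band. The exponent $\kappa$ is large and has not been optimized. We claim no noise bound for Theorem 1.

Two questions remain open here. For spaces that contain time-limited signals, we have not determined the exact critical rate on regular grids. For the B-spline example of [1], Theorem 3 places it between $2\rho$ and $4\rho$. We also do not know whether fewer than four masks suffice in Theorem 1.

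## 6. APPENDIX A – MODULUS OF A FUNCTION AND OF ITS DERIVATIVE

The following is the lemma of [17] and [11, Lemma 2.7], with a support condition that excludes the conjugate solution.

**Lemma 6:** *Let $z,\tilde z$ be integrable against $e^{a|s|}$ for every $a>0$. Suppose both vanish a.e. outside a set $H$ with $|H\cap(-H)|=0$. If their Fourier transforms satisfy $|Z|=|\tilde Z|$ and $|Z'|=|\tilde Z'|$ on $\mathbb R$, then $\tilde z=e^{i\theta}z$.*

*Proof:* We may assume $Z\not\equiv0$. On $\mathbb R$, the real-analytic functions $Z'\overline Z$ and $\tilde Z'\overline{\tilde Z}$ have the same modulus and the same real part $\frac12(|Z|^2)'$. Their imaginary parts therefore agree up to a sign, which is constant by analyticity.

On an interval where $Z\ne0$, it follows that $\tilde Z'/\tilde Z$ equals $Z'/Z$ or its conjugate. By integration and analyticity, $\tilde Z=e^{i\theta}Z$ or $\tilde Z=e^{i\theta}\overline Z$ on $\mathbb R$. In the second case $\tilde z(s)=e^{i\theta}\overline{z(-s)}$, so $\tilde z$ vanishes a.e. outside $H\cap(-H)$. This contradicts $Z\not\equiv0$. ∎

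## 7. APPENDIX B – SEPARATION OF THE SLITS

The centers $d_j$ are a variant of the classical digit construction of sets without three-term progressions. Such sets were used to isolate pairs by Ruzsa and Szemerédi [19].

**Lemma 7:** *The sets $S_j^\pm$ are pairwise disjoint, and $\sum_n|\gamma_{j,n}|\le3$. Identity (3) holds for every $y\in L^1(\mathbb R)$ that vanishes outside the union of these sets.*

*Proof:* We first show that

$$|d_k+d_l-2d_j|>4\ell_j+\ell_k+\ell_l\qquad\text{whenever }(k,l)\ne(j,j).\tag{12}$$

Let $i$ be the first decimal place at which $d_j,d_k,d_l$ do not all agree. The digit 3 occurs exactly at the end of each string, so $i\le\min\{r_j,r_k,r_l\}+1$. Hence the right side of (12) is at most $6\cdot10^{-i-2}$.

For digits $e,e',e''\in\{0,1,3\}$, the equation $e'+e''=2e$ holds only if all three are equal. So place $i$ contributes at least $10^{-i}$ in modulus to $d_k+d_l-2d_j$. The later places contribute at most $\frac69\,10^{-i}$. The left side of (12) is thus at least $\frac13\,10^{-i}$, which proves (12). Taking $l=j$ and using $0.1<d_j\le0.13$ shows that the slits are disjoint.

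Let $\Delta_a$ be the 1-periodic extension of $\max\{1-|s|/a,0\}$ from $[-\frac12,\frac12]$, where $0<a<\frac12$. Its Fourier coefficients $a\operatorname{sinc}^2(\pi na)$ are nonnegative and sum to 1. Therefore

$$\Psi_j(\xi):=(2\Delta_{4\ell_j}-\Delta_{2\ell_j})(\xi/b-2d_j)=\sum_n\gamma_{j,n}e^{-in\beta\xi},\qquad\sum_n|\gamma_{j,n}|\le3.$$

By Fubini's theorem, the left side of (3) equals

$$\iint y(t)\overline{y(s)}\,\Psi_j(t-s)\,dt\,ds.$$

The function $\Psi_j(\xi)$ equals 1 if $\xi/b$ is within $2\ell_j$ of $2d_j+\mathbb Z$, and it vanishes if this distance is at least $4\ell_j$. There are three cases.

- If $t\in S_k^+$ and $s\in S_l^-$, then $(t-s)/b$ is within $\ell_k+\ell_l$ of $d_k+d_l+\mathbb Z$. Note that $|d_k+d_l-2d_j|<0.06$. So $\Psi_j(t-s)=1$ if $k=l=j$, and otherwise $\Psi_j(t-s)=0$ by (12).
- If $t$ and $s$ lie in slits of the same sign, then $(t-s)/b\in[-0.04,0.04]+\mathbb Z$.
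- If $t\in S_k^-$ and $s\in S_l^+$, then $(t-s)/b\in[-0.27,-0.19]+\mathbb Z$.

In the last two cases $\Psi_j(t-s)=0$, because $0.2<2d_j\le0.26$. Only $S_j^+\times S_j^-$ contributes to the integral, which proves (3). ∎

## 8. APPENDIX C – SIGNALS WITH VANISHING SAMPLES

The proof below counts equations and unknowns on a Følner set, a standard device for abelian group actions.

**Lemma 8:** *Let $g$ satisfy Conditions G and F. Consider a regular system with $R<\rho_F$, or one with $R<\rho_P$ and all $\beta_m/\tau$ rational. Then some nonzero $x\in\mathcal G_\tau$ satisfies $\widehat{p_mx}(n\beta_m)=0$ for all $m$ and $n$.*

*Proof:* Put $b_m=2\pi/\beta_m$ and fix everywhere bounded representatives of the masks. By (1), it suffices to find a nonzero $x$ with $\Pi_{b_m}[p_mx]=0$ for all $m$. We identify $[0,T)$ with the circle $\mathbb R/T\mathbb Z$. Let $\Gamma$ be its subgroup generated by $b_1,\dots,b_M$.

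In the first case, choose $L$ with $\sum_mb_m<|F_L|$. Put $E=F_L$ and

$$B=\{jb_m\bmod T:\ 1\le m\le M,\ j\in\mathbb Z,\ |j|\le L/b_m+1\}.$$

The group $\Gamma$ is isomorphic to $\mathbb Z^d\times\Gamma_0$ with $\Gamma_0$ finite. Taking for $\Lambda$ a large cube times $\Gamma_0$, we obtain a finite set $\Lambda\subset\Gamma$ with

$$\#(\Lambda+B)\sum_mb_m<\#\Lambda\,|E|.\tag{13}$$

In the second case $\Gamma$ is finite, and (13) holds with $E=P$ and $\Lambda=B=\Gamma$.

For $t$ on the circle, define

$$X(t)=(t+\Lambda)\cap E,\qquad W_m(t)=\{s\in[0,b_m):\ s\bmod T\in t+\Lambda+B\}.$$

Then

$$\int_0^T\#X(t)\,dt=\#\Lambda\,|E|,\qquad\int_0^T\#W_m(t)\,dt=\#(\Lambda+B)\,b_m.$$

By (13), $\#X(t)>\sum_m\#W_m(t)$ on a set $\Omega$ of positive measure. After intersecting $\Omega$ with a suitable short arc, we may assume that the sets $\Omega+\gamma$, $\gamma\in\Lambda$, are pairwise disjoint.

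For $t\in\Omega$, consider $T$-periodic functions $A_t$ that vanish outside $X(t)+T\mathbb Z$, together with the linear equations

$$\Pi_{b_m}[p_mgA_t](s)=0,\qquad s\in[0,b_m),\quad1\le m\le M.\tag{14}$$

These series converge absolutely by Condition G.

For $s\notin W_m(t)$, every term of the series is zero. Indeed, a nonzero term requires $s+jb_m\in t+\Lambda$ modulo $T$. In the first case it also requires $|s+jb_m|\le L$, so that $|j|\le L/b_m+1$. In both cases this gives $s\in W_m(t)$.

Thus (14) has fewer nontrivial equations than unknowns. Its coefficients depend measurably on $t$, and so does the orthogonal projection onto its solution space in $\mathbb C^\Lambda$. Let $A_t$ be given by the first nonzero column of that projection. Then $A_t\neq0$ and $|A_t|\le1$.

The functions $A_t$, $t\in\Omega$, have disjoint supports. They combine into a bounded measurable $T$-periodic function $A$ that vanishes outside $E+T\mathbb Z$ and is nonzero on a set of positive measure. Hence $x=gA$ is a nonzero element of $\mathcal G_\tau$. Grouping the terms of each absolutely convergent series $\Pi_{b_m}[p_mx](s)$ according to $t$ and using (14) shows that the series is zero. ∎
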